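# Attainable rates of on-line nonparametric estimation under nonlinear modulation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bounded signal $S(t)$ of Hölder smoothness $\beta$ is observed through the process $dX=F(t,X,S(t))dt+\varepsilon dW$. The function $F$ may be chosen freely subject to $|F|\le1$, with no continuity or bandwidth restriction. We show that the best order of the tracking error as $\varepsilon\to0$ is $\varepsilon^{2\beta}$, and that it is attained with a single $F$ independent of $\varepsilon$. If $F$ depends neither on $\varepsilon$ nor on $X$, this order is unattainable. In that case, for non-integer $\beta$, a monotone rate $\tau(\varepsilon)^\beta$ is attainable if and only if $\int_0\varepsilon\,d\varepsilon/\tau(\varepsilon)<\infty$. For integer $\beta$ this condition is sufficient and a slightly weaker one is necessary. The upper bounds hold uniformly in time outside an initial boundary layer. They are attained by an explicit recursive estimator, which uses $\varepsilon$ and the parameters of the class, and whose dimension does not depend on $\varepsilon$.

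MSC: 62G05, 62M05, 94A14.

Keywords: White Gaussian noise, on-line estimation, nonlinear modulation, feedback.

## 1 On-line estimation of a modulated signal in Gaussian white noise

Let the observed process satisfy

$$dX(t)=F(t,X(t),S(t))\,dt+\varepsilon\,dW(t),\qquad X(0)=0,\quad t\ge0. \tag{1.1}$$

Here $W$ is a standard Wiener process, and the *modulation* $F$ is a Borel function with $|F|\le1$. Such an equation has a unique strong solution (Zvonkin (1974)). Write $\beta=k+\alpha$ with integer $k\ge0$ and $0<\alpha\le1$. The unknown signal belongs to the class $\Sigma(\beta,L)$ of functions on $[0,\infty)$ with

$$|S^{(j)}(t)|\le L\quad(0\le j\le k),\qquad |S^{(k)}(t+h)-S^{(k)}(t)|\le L|h|^\alpha .$$

By a *tracking estimator* we mean a part of a vector process whose value at time $t+h$ is determined by its value at time $t$ and the observations on $[t,t+h]$. The dimension of this process must depend on $k$ only. We ask for which $\tau=\tau(\varepsilon)$ one can have, for all small $\varepsilon$,

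$$\sup_{S\in\Sigma(\beta,L)}\sum_{j=0}^kE\Big[\frac{\widehat S^{(j)}(t)-S^{(j)}(t)}{\tau^{\beta-j}}\Big]^2\le C\qquad\text{for all } t\ge C\tau\log^3(1/\tau). \tag{1.2}$$

Estimators may depend on $\beta,L,\varepsilon$. The letters $C,c$ stand for positive constants independent of $\varepsilon$, $t$ and $S$.

For the linear model $F=S$ the optimal order is $\tau=\varepsilon^{2/(2\beta+1)}$ (Ibragimov and Khasminskii (1981)), and Chow *et al.* (1997) attained it by a tracking estimator. Khasminskii (2004) posed the on-line problem for the model (1.1). He obtained the same order for $\beta\le1$ when $F$ is Lipschitz and $|\partial F/\partial S|$ is bounded away from zero. These conditions make the model locally linear, and they leave open how much can be gained from the nonlinearity.

This is the question of potential accuracy of Kotelnikov (1959) and Shannon (1949), asked for a nonparametric signal in real time. The channel (1.1) carries at most $1/(2\varepsilon^2)$ nats per unit time. The $\delta$-entropy of $\Sigma(\beta,L)$ per unit time is of order $\delta^{-1/\beta}$ (Kolmogorov and Tikhomirov (1959)). Equating the two gives Shannon's order $\delta=\varepsilon^{2\beta}$, that is, $\tau=\varepsilon^2$. The classical way to reach it is a block code, which sees the signal in advance and is designed for one noise level. In (1.1) the modulation sees only the present value of the signal, and a tracking estimator cannot store the past. The order is nevertheless attainable.

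**Theorem 1.1** *Let $\beta,L>0$.*

*(a) There are a modulation $F(t,x,s)$, independent of $\varepsilon$, and a tracking estimator for which (1.2) holds with $\tau=\varepsilon^2$.*

*(b) The same is true for a modulation $F_\varepsilon(t,s)$ which depends on $\varepsilon$ but not on $x$.*

*(c) For every modulation, every estimator (on-line or not), $\varepsilon\le1$, $t\ge\varepsilon^2$ and $j\le k$,*

$$\sup_{S\in\Sigma(\beta,L)}E|\widehat S^{(j)}(t)-S^{(j)}(t)|^2\ge c\,\varepsilon^{4(\beta-j)} .$$

Dependence of $F$ on $x$ is a form of feedback. Feedback does not increase the capacity of the channel, but for a fixed modulation it changes the attainable rates.

**Theorem 1.2** *Let $\beta,L>0$. Let $\tau(\varepsilon)$ be positive and nondecreasing for small $\varepsilon$, with $\tau(0+)=0$.*

*(a) If*

$$\int_0\frac{\varepsilon\,d\varepsilon}{\tau(\varepsilon)}<\infty, \tag{1.3}$$

*then (1.2) holds for a modulation $F(t,s)$, independent of $\varepsilon$ and $x$, and a tracking estimator.*

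*(b) Conversely, suppose that for such a modulation some estimators based on $X(t)$, $0\le t\le1$, satisfy*

$$\sup_{S\in\Sigma(\beta,L)}\ \sup_{1/2\le t\le1}E|\widehat S(t)-S(t)|^2\le C_*\tau(\varepsilon)^{2\beta} \tag{1.4}$$

*for all small $\varepsilon$. If $\beta$ is not an integer, then (1.3) holds. This remains true if $F(t,S(t))$ is replaced by any function $u_S(t)$ with $\int_0^1u_S^2\,dt\le1$ which depends on the whole signal but not on $\varepsilon$.*

*(c) For every $\beta$, integers included, (1.4) for a modulation $F(t,s)$ independent of $\varepsilon$ implies*

$$\int_0\frac{\varepsilon\,d\varepsilon}{\tau(\varepsilon)\log(2+\tau(\varepsilon)/\varepsilon^2)}<\infty. \tag{1.5}$$

**Corollary 1.3** *For every $\beta>0$, the order $\tau=\varepsilon^2\log^p(1/\varepsilon)$ is attainable with a modulation independent of $\varepsilon$ and $x$ if and only if $p>1$. One such modulation serves all $\beta$, $L$ and $p>1$.*

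**Remark 1.4** *Let $\beta$ be non-integer. By Theorem 1.2, every monotone rate of a fixed off-line code without feedback is also a rate of a memoryless modulation with a tracking estimator. There is no best such rate, because (1.3) for $\tau$ implies (1.3) for some nondecreasing $\tilde\tau=o(\tau)$.*

The closest earlier work belongs to communication theory. The classical tracking receiver for nonlinear modulation is the phase-locked loop, whose accuracy is limited by loss of lock (Van Trees (1971)). For Gaussian Markov signals, optimal feedback schemes are known in which the transmitter knows $\varepsilon$ and runs a copy of the receiver's filter (Liptser and Shiryaev (2001), Chapter 16).

The anytime codes of Sahai and Mitter (2006) and the trajectory codes of Ostrovsky *et al.* (2009) track a moving state through a noisy channel. In a trajectory code the symbol sent depends only on the time and on the position of a point moving with bounded speed. This is a discrete analogue of the setting of Theorem 1.1(b) with $\beta=1$. These codes are built for a given channel, and their decoders return to the stored past.

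Ziv (1970) studied the limitations of a fixed modulation as the noise level varies. Köken and Tuncel (2017) and Lev and Khina (2021) bounded the energy needed to transmit a memoryless Gaussian source with a prescribed error at each noise level.

Two ideas below are borrowed. The estimator retreats after a failed test, as does the noisy binary search of Feige *et al.* (1994). The information inequality (4.3) is the wideband form of the broadcast channel converse of Bergmans (1974).

## 2 A tracking estimator with variable resolution

The estimator extrapolates a polynomial and tests finitely many corrections to it. After a success it passes to a finer resolution, and after a failure to a coarser one. In this section the tests are left unspecified.

For a polynomial $Q(y)=\sum_{j\le k}c_jy^j$ and a function $g$ put

$$\|Q\|=\sum_{j=0}^k|c_j|,\qquad \|g\|_{t,h}=\sum_{j=0}^k|g^{(j)}(t)|\frac{h^j}{j!}.$$

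Let $\kappa\in(0,1/2]$ be an absolute constant, to be fixed in Section 3. The Remez inequality states that $\max_{[0,1]}|Q|\le(4/|H|)^k\sup_H|Q|$ for measurable $H\subset[0,1]$. So there is $C_0=C_0(k)\ge1$ such that

$$|Q|\le3\text{ on a subset of }[0,1]\text{ of measure at least }\kappa\quad\Longrightarrow\quad\|Q\|\le C_0 . \tag{2.1}$$

Put $d=3k+3$, $B=2^d$ and $A=B(2^kC_0+1)$. Fix a finite $1/4$-net $\mathcal N$ inside the ball $\{\|Q\|\le A\}$.

The estimator has two parameters $\delta,T>0$. Its *level* $m$ has resolution and duration

$$\delta_m=B^m\delta,\qquad T_m=(m+1)^2T,\qquad m=0,\dots,M,$$

where $M$ is the least positive integer with $\delta_M\ge L$. We assume that

$$LT^\beta\le\delta/4,\qquad T_M\le1. \tag{2.2}$$

Since $T_{m+1}\le4T_m$ and $4^\beta\le B$, it follows that $LT_m^\beta\le\delta_m/4$ for all $m$.

A *step* begins at a time $t$, at a level $m$, with a polynomial $P$ of degree at most $k$. It ends at $t'=t+T_m$. On $[t,t')$ the estimates are $\widehat S^{(j)}=P^{(j)}$. The observations on this interval are used to accept or reject each of the candidates

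$$P_Q(u)=P(u)+\delta_mQ\big((u-t)/T_m\big),\qquad Q\in\mathcal N .$$

At time $t'$ the state is updated as follows.

1. If some candidate is accepted, $P$ is replaced by the first accepted one, and the level becomes $\max(m-1,0)$.
2. Otherwise $P$ is kept, and the level becomes $\min(m+1,M)$.
3. In both cases the derivatives $P^{(j)}(t')$, $j\le k$, are then truncated to $[-L,L]$.

The first step has $t=0$, $P=0$ and $m=M$.

Call a step *correct* if the following two statements hold.

A1. Every candidate with $|S-P_Q|\le\delta_m/2$ throughout $[t,t']$ is accepted.

A2. Every accepted candidate satisfies $|S-P_Q|\le2\delta_m$ on a subset of $[t,t']$ of measure at least $\kappa T_m$.

Let $E_t$ denote conditional expectation given the observations up to time $t$.

**Theorem 2.1** *There is $p_0=p_0(k)\in(0,1)$ with the following property. Let $S\in\Sigma(\beta,L)$ and let (2.2) hold. Suppose that an adapted process $U\ge1$ with $U(0)=1$ satisfies, for every step,*

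$$E_tU(t')\le p_0U(t)+2,\qquad E_t\big[U(t')\,\mathbf 1\{\text{the step is not correct}\}\big]\le p_0U(t). \tag{2.3}$$

*Then $E\|\widehat S-S\|_{u,T}^2\le C\delta^2$ for all $u\ge CM^3T$, where $C$ depends only on $k$.*

**Remark 2.2** *Without feedback we take $U\equiv1$. Then (2.3) says that each step is correct with conditional probability at least $1-p_0$. This probability need not tend to one, so the estimator may lose the signal repeatedly. The theorem bounds the risk including the periods of recovery.*

*Proof.* Let $g$ be the difference of $S$ and a polynomial of degree at most $k$, and let $D$ be the Taylor polynomial of $g$ at $t$ of degree $k$. On $[t,t']$ we have $|g^{(j)}-D^{(j)}|\le LT_m^{\beta-j}$. Hence

$$|g(u)-D(u)|\le\delta_m/4,\qquad\|g\|_{u,T_m}\le2^k\|g\|_{t,T_m}+\delta_m\qquad(t\le u\le t'). \tag{2.4}$$

Define the normalized error at the beginning of a step by

$$z=\frac{\|S-P\|_{t,T_m}}{A\delta_m}.$$

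Primes will refer to the next step. Truncation can only decrease $z'$. At level $M$ we always have $z\le1$, since $\|S-P\|_{t,T_M}\le2eL\le A\delta_M$. We need four further facts.

(i) *If $z\le1$ and the step is correct, some candidate is accepted.* Take $g=S-P$. The polynomial $D(t+T_my)/\delta_m$ has norm at most $A$, so it lies within $1/4$ of some $Q\in\mathcal N$. By (2.4), $|S-P_Q|\le\delta_m/2$ on $[t,t']$, and A1 applies.

(ii) *If a correct step accepts a candidate, then $z'\le1$.* Take $g=S-P_Q$. By A2 and (2.4), $|D|\le3\delta_m$ on a subset of $[t,t']$ of measure at least $\kappa T_m$. So (2.1) gives $\|g\|_{t,T_m}\le C_0\delta_m$, and (2.4) gives $\|g\|_{t',T_m}\le A\delta_m/B\le A\delta_{m'}$. It remains to note that $T_{m'}\le T_m$.

(iii) *If a step with $m<M$ rejects all candidates, then*

$$z'\le\frac{4^k(2^kAz+1)}{AB}\le\frac{z+1}8 .$$

This follows from (2.4) and $T_{m+1}\le4T_m$.

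(iv) *In every step $z'\le2^{k+2}B\max(1,z)$.* After an acceptance, (2.4) and $\|Q\|\le A$ give $z'\le B(2^k(z+1)+1)$. After a rejection, use (iii) or $m'=M$.

Now put $\lambda=2d+1$ and $R=2^\lambda=2B^2\ge128$, and define

$$V=\begin{cases}R^m,&z\le1,\\ R^{m+2}z^\lambda,&z>1.\end{cases}$$

A correct step with an acceptance gives $V'=R^{\max(m-1,0)}\le V/R+1$ by (ii). In a correct step without one we have $z>1$ by (i). Then $m<M$, and $z'\le z/4$ by (iii), so that $V'\le V/R$. By (iv), every step has $V'\le C_1V$ with $C_1=R^3(2^{k+2}B)^\lambda$.

Choose $p_0=1/(8C_1+8)$. Then (2.3) gives

$$E_t[V'U(t')]\le\Big(\frac VR+1\Big)(p_0U(t)+2)+C_1p_0VU(t)\le\frac14VU(t)+2 . \tag{2.5}$$

The steps have random lengths, but they all begin at multiples of $T$. Let

$$v_m(i)=E\big[VU(iT)\,\mathbf 1\{\text{a step of level }m\text{ begins at }iT\}\big].$$

Each level $m$ can be entered from at most two levels $n$. So (2.5) yields, for $i\ge1$,

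$$v_m(i)\le\sum_n\Big(\frac14v_n\big(i-(n+1)^2\big)+2\Big),$$

where terms with a negative argument are omitted. Also $v_m(0)\le R^M$. Induction on $i$ gives

$$v_m(i)\le8+R^M2^{-i/(M+1)^2}.$$

In particular $v_m(i)\le9$ for $i\ge\lambda M(M+1)^2$.

If $u$ lies in a step of level $m$, then by (2.4)

$$\|\widehat S-S\|_{u,T}^2\le(2^kAz+1)^2B^{2m}\delta^2\le C\delta^22^{-m}V .$$

Such a step has at most $(m+1)^2$ possible starting times. For $u\ge(\lambda M+1)(M+1)^2T$ we conclude that

$$E\|\widehat S-S\|^2_{u,T}\le9C\delta^2\sum_{m\ge0}(m+1)^22^{-m}.\qquad\square$$

## 3 On-line estimation with a tuned modulation and with feedback

All our modulations are assembled from one family of waveforms. Let $\Gamma_i=[\frac1{i+2},\frac1{i+1})$, $i\ge0$. Define $\nu$ on $[0,1)$ by $\nu(0)=0$ and by letting $\nu$ increase linearly from $-2^{-i}$ to $2^{-i}$ on $\Gamma_i$.

For an integer $l\ge1$ and a number $a_l\in(0,1]$ put $\omega_l=2^{l^2}$ and

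$$H_l=\{t:\{\omega_lt\}<a_l\},\qquad G_l(t,s)=\cos\Big(\frac\pi4+2^l\,\nu\big(\{\omega_lt\}/a_l\big)\,s\Big),\quad t\in H_l .$$

Here $\{\omega_lt\}$ is the fractional part. We call $G_l$ the *$l$-th carrier*. It occupies the fraction $a_l$ of each of its periods.

With this carrier we use the estimator of Section 2 with $\delta=2^{-l}$. We take for $T$ the largest multiple of $1/\omega_l$ with $LT^\beta\le\delta/4$. For large $l$ we have $T\asymp2^{-l/\beta}$ and $M\le Cl$, and (2.2) holds. Theorem 2.1 therefore gives (1.2) once (2.3) is verified for some $l=l(\varepsilon)$ with $2^{-l}\asymp\tau^\beta$.

At level $m$ the estimator uses the observations on the set

$$H_{l,m}=\{t:\{\omega_lt\}/a_l\in\Gamma_{dm}\}.$$

This set occupies the fraction $q_m=a_l/((dm+1)(dm+2))$ of each period, and $q_mT_m\ge a_lT/d^2$. On it $G_l(t,s)=\cos(\pi/4+vs/\delta_m)$, where $v$ runs uniformly through $[-1,1]$ in each period. We have

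$$2\cos(\pi/4+vy)\cos(\pi/4+vy')=\cos\big(v(y-y')\big)-\sin\big(v(y+y')\big).$$

The last term is odd in $v$. Thus for every period $\Pi$

$$\frac2{q_m|\Pi|}\int_{\Pi\cap H_{l,m}}G_l(u,s)G_l(u,s')\,du=\rho\Big(\frac{s-s'}{\delta_m}\Big),\qquad\rho(y)=\frac{\sin y}y . \tag{3.1}$$

We now define the tests. Let $w(u)\in[0,1]$ be a continuous adapted weight. Let $Y$ be an observable process which satisfies on $H_l$

$$dY=\big(G_l(u,S(u))+\Delta(u)\big)du+\sigma\,dW .$$

For a step $[t,t']$ of level $m$ put $\bar w=T_m^{-1}\int_t^{t'}w\,du$ and

$$Z_Q=\frac2{q_mT_m\bar w}\int_{[t,t']\cap H_{l,m}}w(u)\,G_l(u,P_Q(u))\,dY(u), \tag{3.2}$$

with $Z_Q=0$ if $\bar w=0$. *The candidate $P_Q$ is accepted if $Z_Q\ge0.85$.*

Below, $w$ and $dY$ are computed from the current observation. The state of the estimator then consists of $k+1$ derivatives, the level, the starting time of the step and $|\mathcal N|+1$ running integrals. So it is a tracking estimator.

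**Lemma 3.1** *Let $\Omega$ be the average, over the periods contained in $[t,t']$, of the oscillation of $w$ on a period. The step is correct if $\bar w\ge2\kappa$ and*

$$r_l+C\Omega+\frac2{q_mT_m}\int_{[t,t']\cap H_{l,m}}w|\Delta|\,du+\max_{Q\in\mathcal N}|\zeta_Q|\le\frac\kappa5 . \tag{3.3}$$

*Here $r_l\to0$ is a nonrandom sequence depending only on $\beta,L$, and the random variables $\zeta_Q$ satisfy $E_t\zeta_Q^2\le4d^2\sigma^2/(a_lT)$.*

*Proof.* Let $\zeta_Q$ be the contribution of $\sigma\,dW$ to $\bar wZ_Q$. The Itô isometry gives the stated bound.

The step consists of whole periods. On each of them the oscillations of $S/\delta_m$ and $P_Q/\delta_m$ are at most

$$C\big(2^l\omega_l^{-\min(\beta,1)}+(\omega_lT)^{-1}\big),$$

because $|P'|\le eL$ on the step and $\|Q\|\le A$. Let $r_l$ be a sufficiently large constant multiple of this quantity. It tends to zero.

Freeze $w$, $S$ and $P_Q$ on each period and apply (3.1). The function $\rho$ is Lipschitz, and $G_l$ is $1/\delta_m$-Lipschitz in $s$ on $H_{l,m}$. Hence, with the probability measure $\mu(du)=w\,du/(T_m\bar w)$ on $[t,t']$, the quantity

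$$\bar w\,\Big|Z_Q-\int\rho\Big(\frac{S-P_Q}{\delta_m}\Big)d\mu\Big|$$

does not exceed the left side of (3.3). So $Z_Q$ differs from the integral by at most $0.1$.

Since $\rho(y)\ge0.95$ for $|y|\le1/2$, A1 holds. If $Z_Q\ge0.85$, the integral is at least $3/4$. Since $\rho\le1$, and $\rho(y)\le1/2$ for $|y|\ge2$, the set $\{|S-P_Q|\le2\delta_m\}$ has $\mu$-measure at least $1/2$. Its Lebesgue measure is then at least $T_m\bar w/2\ge\kappa T_m$, which is A2. □

*Proof of Theorem 1.1.* Take all $a_l=1$. For $y>0$ let $\ell(y)$ be the largest integer $l$ with $2^{-l/\beta}\ge Ky$, where $K=K(\beta,L)$ is a large constant.

(b) Put $l=\ell(\varepsilon^2)$, $F_\varepsilon=G_l$, $Y=X$ and $w\equiv1$. Then $\Delta=0$, $\Omega=0$ and $E_t\zeta_Q^2\le C/K$. For large $K$ and small $\varepsilon$, Lemma 3.1 and Chebyshev's inequality give (2.3) with $U\equiv1$. Also $2^{-l}\asymp\varepsilon^{2\beta}$.

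(a) We spend part of the drift on pulling $X$ towards zero. Then $|X|$ is typically of order $\varepsilon^2$, and the modulation can read the noise level from the present value of $X$. Let $[x]$ be the largest integer power of $2$ not exceeding $|x|$, and set

$$F(t,x,s)=-\tfrac23\operatorname{sign}x+\tfrac13G_{\ell([x])}(t,s). \tag{3.4}$$

The second term is omitted if $x=0$ or $\ell([x])<1$.

The estimator uses the carrier $l=\ell(x_0)$, where $x_0=[\varepsilon^2]$. Fix a Lipschitz function $w_0$ with values in $[0,1]$, equal to $1$ on $[5/4,7/4]$ and to $0$ outside $(1,2)$. Put

$$w(u)=w_0(|X(u)|/x_0),\qquad dY=3\,dX+2\operatorname{sign}X\,du .$$

Then $w\Delta=0$ and $\sigma=3\varepsilon$, so $E_t\zeta_Q^2\le C/K$. Moreover, for fixed $K$,

$$E_t\Omega\le C\varepsilon^{-2}(\omega_l^{-1}+\varepsilon\omega_l^{-1/2})\to0\qquad(\varepsilon\to0).$$

It remains to control $\bar w$ and the excursions of $X$.

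The process $\xi(v)=\varepsilon^{-2}X(t+\varepsilon^2v)$ has unit diffusion coefficient and a drift $b$ with $|b|\le1$ and $b\operatorname{sign}\xi\le-1/3$ for $\xi\ne0$. In this time scale the step has length $N=T_m/\varepsilon^2\ge cK$. Let $y_0=x_0/\varepsilon^2\in(1/2,1]$. Choose an even $C^2$ function $g$ with $g(0)=0$,

$$g'(y)=1-e^{2y}\ \text{ on }[0,5y_0/4],\qquad g'(y)=1\ \text{ for }y\ge7y_0/4,$$

and with $g',g''$ bounded by an absolute constant. The drift $g''/2+bg'$ of $g(\xi)$ is at most $-1$ for $|\xi|\le5y_0/4$ and at most $-1/3$ for $|\xi|\ge7y_0/4$. In between, $w=1$. So this drift is at most $-1/3+C_2w$ with an absolute $C_2\ge1$. As $g$ is bounded below, Itô's formula gives

$$C_2\bar w\ge\frac13-\frac{C(1+|\xi(0)|)}N-\frac{|\mathcal M|}N,\qquad E_t\mathcal M^2\le CN,$$

where $\mathcal M$ is the martingale term. We now fix $\kappa=1/(12C_2)$. Then the conditional probability of $\bar w\ge2\kappa$ tends to one as $K\to\infty$, uniformly for $\xi(0)$ in a bounded set.

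Next, since $|\sinh y|\ge\cosh y-1$, the drift of $\cosh(\xi/3)$ is at most $-\frac1{18}\cosh(\xi/3)+\frac19$. Put $U=\big(\cosh(X/(3\varepsilon^2))\big)^{1/2}$. For large $K$ we obtain

$$\big(E_tU(t')^2\big)^{1/2}\le e^{-N/36}U(t)+2\le\frac{p_0}2U(t)+2. \tag{3.5}$$

This gives the first inequality in (2.3), and also the second one when $U(t)\ge4/p_0$.

If $U(t)<4/p_0$, then $|\xi(0)|$ is bounded by a constant depending only on $k$. Take $K$ large and then $\varepsilon$ small. By Lemma 3.1 and the bounds above, the step fails to be correct with conditional probability at most $(p_0/4)^2$. The right side of (3.5) is at most $4$, so the Cauchy–Schwarz inequality completes the verification of (2.3).

(c) Let $h=\varepsilon^2$. Compare $S_0=0$ with $S_1(u)=ch^\beta\varphi((u-t)/h)$, where $\varphi$ is smooth, supported in $[-1,1]$, and $\varphi^{(j)}(0)\ne0$. Both signals belong to the class for small $c$. The two drift functions coincide outside $[t-h,t+h]$ and differ by at most $2$ inside. By Girsanov's theorem the Kullback divergence between the laws of $X$ is at most $4$. The two-point bound gives the assertion. □

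## 4 On-line estimation with a fixed modulation and no feedback

Let $\tau$ be as in Theorem 1.2. For large $l$ put

$$\varepsilon_l=\sup\{\varepsilon:\tau(\varepsilon)^\beta\le2^{-l}\},\qquad b_l=\varepsilon_l^2\,2^{l/\beta}.$$

The numbers $\varepsilon_l$ are positive, nonincreasing and tend to zero. For almost all small $\varepsilon$ the sum of $2^{l/\beta}$ over $\{l:\varepsilon<\varepsilon_l\}$ is of order $1/\tau(\varepsilon)$. Integrating against $\varepsilon\,d\varepsilon$ shows that

$$\text{(1.3) holds if and only if }\sum_lb_l<\infty. \tag{4.1}$$

*Proof of Theorem 1.2(a).* Choose a summable sequence $a_l\in(0,1]$ with $a_l/b_l\to\infty$ and $a_l\ge l^{-2}$ for large $l$. The carriers share the time axis, and a carrier with a larger number has priority. That is, $F(t,s)=G_l(t,s)$, where $l$ is the largest number with $t\in H_l$. We put $F=0$ if there is no such largest number.

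For given $\varepsilon$ the estimator uses the carrier $l$ with $2^{-l-1}<\tau(\varepsilon)^\beta\le2^{-l}$, together with $Y=X$ and $w\equiv1$. Then $\varepsilon\le\varepsilon_l$, so $E_t\zeta_Q^2\le Cb_l/a_l\to0$.

On $H_l$ we have $|\Delta|\le2$, and $\Delta=0$ outside $\bigcup_{n>l}H_n$. Each component interval of $H_{l,m}$, $m\le M$, has length

$$q_m/\omega_l\ge c\,l^{-4}/\omega_l\ge1/\omega_{l+1}$$

for large $l$. Thus for $n>l$ the set $H_n$ covers at most the fraction $2a_n$ of this interval. The integral term in (3.3) is therefore at most $8\sum_{n>l}a_n$, which tends to zero. Lemma 3.1 gives (2.3) with $U\equiv1$ for small $\varepsilon$. □

Both converse statements use the following notation. Assume (1.4). Let $\gamma_l$ be the power of $2$ with $\varepsilon_l^{-2}<\gamma_l\le2\varepsilon_l^{-2}$. This sequence is nondecreasing. Write $X^\gamma$ for the observation on $[0,1]$ at the noise level $\gamma^{-1/2}$. For large $l$ the estimator based on $X^{\gamma_l}$ has risk at most $C_*4^{-l}$ at every point of $[1/2,1]$.

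Fix $\psi\in C^{k+1}(\mathbb R)$, supported in $[0,1]$, with $0\le\psi\le1$, with $\psi=1$ on $[1/4,3/4]$, and with $\psi(y)\ge c(y(1-y))^{k+2}$ on $[0,1]$. Let $\psi_I$ be its affine transfer to an interval $I$. Put

$$h_l=K2^{-l/\beta},\qquad\eta_l=c_0h_l^\beta=c_0K^\beta2^{-l}.$$

Here $c_0=c_0(\beta,L)$ is small, and $K$ is then chosen so that $c_0^2K^{2\beta}\ge72C_*$. We consider only $l$ with $h_l\le1/4$. Choose in $[1/2,1]$ a family of $N_l\ge1/(4h_l)$ non-overlapping intervals of length $h_l$, called *cells* of rank $l$. Then

$$N_l/\gamma_l\ge b_l/(8K). \tag{4.2}$$

*Proof of Theorem 1.2(b).* Let $l$ run through a finite progression $l_0,l_0+2,\dots,l_1$ with $l_0$ large. Consider the random signal

$$S=\sum_l\eta_l\sum_{I\text{ of rank }l}\xi_I\psi_I$$

with independent symmetric signs $\xi_I$. Since $0<\alpha<1$,

$$|S^{(k)}(t+h)-S^{(k)}(t)|\le Cc_0\sum_lh_l^\alpha\min(1,|h|/h_l)\le C'c_0|h|^\alpha,$$

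and also $|S^{(j)}|\le C'c_0$ for $j\le k$. The constant $C'$ does not depend on $K,l_0,l_1$. So $S\in\Sigma(\beta,L)$ for small $c_0$.

Let $\xi$ denote all the signs, $\xi_l$ those of rank $l$, and $\xi_{<l}$ those of smaller rank. Given $X^{\gamma_l}$ and $\xi_{<l}$, subtract the known terms from $\widehat S$. For a cell $I$ of rank $l$, estimate $\xi_I$ by the sign of the mean of the result over the middle half of $I$.

The terms of larger rank sum to at most $\eta_l/3$ in absolute value. So a wrong sign forces $\int_I(\widehat S-S)^2dt\ge\frac29h_l\eta_l^2$. The expected fraction of wrong signs is therefore at most $18C_*4^{-l}/\eta_l^2\le1/4$. Writing $\mathcal I$ for mutual information, we get from Fano's inequality

$$\mathcal I(\xi_l;X^{\gamma_l}\mid\xi_{<l})\ge cN_l .$$

Put $J_l(\gamma)=\gamma^{-1}\mathcal I(\xi;X^\gamma\mid\xi_{<l})$. Comparison with pure noise and the energy bound give $0\le J_l\le1/2$. For an integer $n$, the observation $X^{n\gamma}$ is distributed as the average of $n$ copies of $X^\gamma$ which are independent given $\xi$. Hence $J_l(n\gamma)\le J_l(\gamma)$. By the chain rule,

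$$\frac{\mathcal I(\xi_l;X^{\gamma_l}\mid\xi_{<l})}{\gamma_l}=J_l(\gamma_l)-J_{l+2}(\gamma_l)\le J_l(\gamma_l)-J_{l+2}(\gamma_{l+2}). \tag{4.3}$$

The right sides telescope, and their sum is at most $1/2$. By (4.2), the sum of $b_l$ over the progression is bounded independently of $l_1$. Taking both parities of $l_0$ and using (4.1), we obtain (1.3). Only the energy bound on the drift was used, so the proof covers general $u_S$. □

For integer $\beta$ the signal above leaves the class as $l_1$ grows. The next proof uses only two scales at a time, and relies on the absence of memory in $F$.

*Proof of Theorem 1.2(c).* For $s\in[0,L]$ let $F_n(t,s)$ be the mean of $F(t,\cdot)$ over the dyadic subinterval of $[0,L]$ of length $2^{-n}L$ containing $s$. Put

$$e_n=\int_{1/2}^1\int_0^L(F_{n+1}-F_n)^2\,ds\,dt .$$

By orthogonality $\sum e_n\le L$. We claim that there is a constant $D$ such that, for all large $l$,

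$$\sum_{n\in\mathcal D_l}e_n\ge c\,b_l,\qquad\mathcal D_l=\big[\,l-D,\ l+D\log(2+1/b_l)\,\big]. \tag{4.4}$$

Fix $l$ and drop this index from $\gamma,h,\eta,b$. Note that $\gamma h\le2K/b$. Define $n_1$ by $8\eta\le2^{-n_1}L<16\eta$, and put $n_2=l+\lceil D\log(2+1/b)\rceil$. For large $D$ we have $l-D\le n_1<n_2$. Write

$$F=F_{n_1}+F^{\rm mid}+F^{\rm high},\qquad F^{\rm mid}=F_{n_2}-F_{n_1},\qquad F^{\rm high}=F-F_{n_2}.$$

Call $s$ *central* if it lies in the middle half of its dyadic interval of length $2^{-n_1}L$. The central points have total measure $L/2$.

Fix a central $s$ and a cell $I$ of rank $l$. Divide $I$ into $r=\lceil K_1(2+1/b)^2\rceil$ equal parts $I'$, where $K_1$ is a large constant, and put $\eta'=\eta r^{-\beta}\le\eta/2$. Consider

$$S_\pm=s\pm\eta\psi_I+\eta'\sum_{I'}\chi_{I'}\psi_{I'},$$

where the $\chi_{I'}$ are independent and uniform on $[-1,1]$. For small $c_0$ these signals belong to $\Sigma(\beta,L)$. The sign of $\widehat S-s$ at the midpoint of $I$ distinguishes $S_+$ from $S_-$ with error probabilities at most $4C_*4^{-l}/\eta^2\le1/4$. So the two mixture laws of $X^\gamma$ are at total variation distance at least $1/2$.

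The increments of $X^\gamma$ outside $I$ are independent of those inside and have the same law in both cases, so they may be ignored. Since $|S_\pm-s|<2\eta$, the term $F_{n_1}(t,S_\pm(t))=F_{n_1}(t,s)$ is known and may be subtracted. By Pinsker's inequality, deleting $F^{\rm mid}$ from the drift moves the mixtures by at most $\frac12\sqrt{A_\pm}$, where

$$A_\pm=\gamma E\int_IF^{\rm mid}(t,S_\pm(t))^2dt .$$

For either sign, the remaining drift $f(t)=F^{\rm high}(t,S_\pm(t))$ satisfies $|f|\le2$ and is independent on different parts $I'$. Let $\tilde f$ be an independent copy. For large $K_1$ we have $4\gamma h/r\le1$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we bound the $\chi^2$-divergence of the remaining mixture from pure noise:

$$1+\chi^2=\prod_{I'}E\exp\Big(\gamma\int_{I'}f\tilde f\,dt\Big)\le\exp\Big(\gamma\int_I(Ef)^2dt+\frac{16\gamma^2h^2}r\Big).$$

The last term in the exponent is at most $64K^2/K_1$.

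For $t\in I'$ the value $S_\pm(t)$ is uniform on an interval of length $2\eta'\psi_{I'}(t)$. The function $F^{\rm high}(t,\cdot)$ has zero integral over each dyadic interval of length $2^{-n_2}L$. Hence

$$|Ef(t)|\le2\min\Big(1,\frac{2^{-n_2}L}{\eta'\psi_{I'}(t)}\Big),\qquad\gamma\int_I(Ef)^2dt\le C\gamma h\Big(\frac{2^{-n_2}L}{\eta'}\Big)^{1/(k+2)} .$$

Both $\gamma h$ and $2^{-l}/\eta'$ are bounded by a constant times a fixed power of $2+1/b$. So we can choose $K_1$, and then $D$, to make $\chi^2\le1/16$. Each remaining mixture is then within $1/8$ of pure noise.

The triangle inequality now gives $\frac12\le\frac14+\frac12(\sqrt{A_+}+\sqrt{A_-})$, whence $A_++A_-\ge1/8$. Integrate this over central $s$, noting that $S_\pm-s$ does not depend on $s$. We get

$$2\gamma\int_I\int_0^L(F^{\rm mid})^2ds\,dt\ge L/16 .$$

Summing over the cells and using (4.2) proves (4.4). In particular $b_l\to0$.

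Take any finite set of large indices $l$ and inspect them in order of decreasing $b_l$. Keep $l$ if $\mathcal D_l$ is disjoint from the intervals already kept. By (4.4), the sum of $b_l$ over the kept indices is at most $C$.

Every index $l$ can be attached to a kept $l_*$ with $b_l\le b_{l_*}$ and $\mathcal D_l\cap\mathcal D_{l_*}\ne\emptyset$. Then $|l-l_*|\le C\log(2+1/b_l)$. So at most $Ci$ indices attached to $l_*$ have $2^{-i-1}<b_l\le2^{-i}$, and they contribute at most $C2^{-i}$ to the sum of $b_l/\log(2+1/b_l)$. All indices attached to $l_*$ together contribute at most $Cb_{l_*}$. Consequently

$$\sum_l\frac{b_l}{\log(2+1/b_l)}<\infty .$$

Finally, on the set $\{\varepsilon:2^{-l-1}<\tau(\varepsilon)^\beta\le2^{-l}\}$ we have $\varepsilon\le\varepsilon_l$ and $\tau/\varepsilon^2\ge c/b_l$. This set contributes at most $Cb_l/\log(2+1/b_l)$ to the integral (1.5), which therefore converges. □

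*Proof of Corollary 1.3.* For $p\le1$ the integral (1.5) diverges. For $p>1$ we have $b_l\asymp l^{-p}$ for every $\beta$. So the proof of Theorem 1.2(a) applies with $a_l=1/(l\log^2(l+2))$, and the resulting modulation involves none of $\beta$, $L$, $p$. □

## 5 Concluding remark

The classical rate and Shannon's rate are the two ends of one scale. Let $0\le\theta\le1$, and admit only modulations with

$$|F(t,x,s)-F(t,x,s')|\le2|s-s'|^\theta .$$

Then Theorem 1.1 holds with $\varepsilon^2$ replaced by $\tau=\varepsilon^{2/(2\beta\theta+1)}$. For the upper bounds, multiply $G_l$ by $2^{-l\theta}$ in the modulation, multiply $Y$ by $2^{l\theta}$, and define $\ell(y)$ by the inequality $2^{-l(2\theta+1/\beta)}\ge Ky$. The estimates $\sigma^2/T\le C/K$ and $T/\varepsilon^2\ge cK$ persist, and the proof is otherwise unchanged. For the lower bound take $h=\tau$; the Kullback divergence is at most $Ch^{2\beta\theta+1}/\varepsilon^2$. The value $\theta=1$ gives the rate of Chow *et al.* (1997) and Khasminskii (2004), while $\theta=0$ imposes no restriction.

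We do not know whether (1.3) itself is necessary for a modulation $F(t,s)$ when $\beta$ is an integer. Near the critical rate, the integrands in (1.3) and (1.5) differ by a factor of order $\log\log(1/\varepsilon)$.
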